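# A folk theorem for selfish optimizers in iterated games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in an iterated game can try to control a selfish learner by fixing a strategy and letting the learner climb the resulting payoff landscape. Chen and Zinger showed that zero-determinant strategies do this reliably in certain prisoner's dilemmas, while Mirani and McAvoy showed that local optima can defeat them in others. Here we determine what a fixed strategy of any complexity can obtain from a patient learner who uses projected gradient ascent. In a finite two-player game, suppose that the learner starts from a fully mixed baseline strategy, or from a random strategy centered at it, and that the opponent can affect the baseline's payoff. We prove that the enforceable outcomes are exactly the feasible ones that give the learner at least the *security level of the baseline*. This level replaces the minimax value of the classical folk theorem, and it is usually lower. One strategy works for all sufficiently long memories of the learner, in a time that does not depend on the memory. We also give a dichotomy for control from every initial strategy, which is possible in all prisoner's dilemmas. Finally, we show that memory-one learners can be led to cooperate unconditionally for less than the payoff of mutual defection, even when they make implementation errors.

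## 1 Introduction

Iterated games are a standard setting for asking how one individual's conduct can shape another's [1]. When both players are rational and patient, the folk theorem gives the answer: essentially any feasible outcome can be sustained, provided each player receives at least his or her minimax value [2]. That floor exists because a rational player can always abandon an arrangement and switch to a safe strategy.

Many agents improve their behavior only through small changes. Press and Dyson [3] proposed that a player $X$ could direct such a co-player $Y$ by using a zero-determinant (ZD) strategy, which ties the two payoffs together linearly. Chen and Zinger [4] proved that this works along every adapting path in prisoner's dilemmas with $2P<S+T<2R$. Mirani and McAvoy [5] then showed that it can fail outside this range, and inside it for non-ZD strategies, because $Y$ stops at local optima. They suggested that robust combinations of games and strategies are rare, and they identified implementation errors as a possible remedy.

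These results concern particular strategies. They leave open the underlying question: which outcomes can *some* fixed strategy obtain from a selfish optimizer?

In this paper, we answer this question for finite two-player games. Our main result is a folk theorem in which $Y$'s floor is the worst-case payoff of the strategy it starts with. Optimization therefore adds nothing to what $Y$ could guarantee before learning began. The proof uses strategies that flatten the landscape near $Y$'s starting point and then tilt it in a direction chosen by $X$. We next ask when control is possible from every initial strategy, and find that the answer depends on a comparison of two numbers computed from the stage game. We conclude with memory-one learners who have trembling hands.

## 2 Model and summary of previous results

Players $X$ and $Y$ have finite action sets $\mathcal A$ and $\mathcal B$, each with at least two elements. The stage payoffs $u_X,u_Y$ are scaled to lie in $[0,1]$, except in prisoner's dilemma examples, where we use the customary values $T>R>P>S$. We write $u=u_Y$. A payoff pair is *feasible* if it lies in the convex hull of the stage payoffs.

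In round $t=0,1,\dots$, the players see the history $h_t$ of earlier action pairs and choose $x_t$ and $y_t$. A strategy $\sigma$ of $X$ assigns a mixed action to every history. The learner has memory $n$. Its *state* $s(h)$ consists of the last $n$ rounds of $h$, or all of $h$ if $h$ is shorter. Its strategy $q$ has one *row* $q_s\in\Delta(\mathcal B)$ for each state. With discount factor $\lambda<1$ and $\kappa=1-\lambda$, the payoffs are
$$\pi_i(\sigma,q)=\kappa\,\mathbb E\sum_{t\ge0}\lambda^t u_i(x_t,y_t),\qquad i\in\{X,Y\}.$$
The *landscape* of $\sigma$ is the function $q\mapsto\pi_Y(\sigma,q)$. We study patient players, meaning $\lambda$ close to $1$.

### 2.1 Payoff control and equalizers

Two quantities describe $X$'s power over $Y$'s payoff:
$$\mu_-=\min_{\xi\in\Delta(\mathcal A)}\max_{b\in\mathcal B}u(\xi,b),\qquad \mu_+=\max_{\xi\in\Delta(\mathcal A)}\min_{b\in\mathcal B}u(\xi,b).$$
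The first is $Y$'s minimax value. The second is the most that $X$ can guarantee *to* $Y$, however badly $Y$ plays. In every prisoner's dilemma, $\mu_-=P$ and $\mu_+=R$.

An *equalizer* makes $\pi_Y$ independent of $Y$'s strategy [3, 6]. Its value must lie in $[\mu_-,\mu_+]$, since $Y$ can secure $\mu_-$ and can also hold itself to $\mu_+$. The existence of ZD strategies was characterized by Ueda [7], and that of general expectation-enforcing strategies by Dimou and McAvoy [8]. Such strategies constrain payoffs against all co-players, so none of them can hold $Y$ below $\mu_-$.

### 2.2 Robustness of selfish optimization

The theorem of [4] was extended to discounted games in [9]. For Markov decision processes, gradient ascent is known to reach a global optimum when the learner observes the state and visits all relevant states [10]. Both conditions can fail in an iterated game.

Several studies ask how to exploit a learner. Balaguer et al. [11] numerically optimize fixed memory-one strategies against gradient learners. Lu et al. [12] train an opponent that changes its strategy between learning steps, and observe the learner's average payoff falling below that of mutual defection. Deng et al. [13] beat the one-shot commitment value against certain no-regret learners, again by switching strategies; such learners always retain their minimax value. The folk theorem of Ashkenazi-Golan et al. [14] concerns learners who start near a strict equilibrium, and its payoffs are individually rational. In our setting, $X$'s strategy never changes and $Y$ need not start near the target.

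## 3 Methods and results

As in [5], $Y$ learns by projected gradient ascent (PGA):
$$q^{k+1}_s=\operatorname{proj}\left(q^k_s+\eta\,\nabla_s\pi_Y(\sigma,q^k)\right),\qquad 0<\eta\le\kappa^2/|\mathcal B|. \tag{1}$$
Here $\operatorname{proj}$ is Euclidean projection onto $\Delta(\mathcal B)$. The bound on $\eta$ ensures that $Y$'s payoff never decreases (Appendix A).

### 3.1 When $Y$'s initial strategy is typical

A *baseline* is a strategy $\bar q$ of some finite memory $m$ that gives every action positive probability after every history. For $n\ge m$, the initial strategy $q^0$ is *centered at* $\bar q$ if its rows are independent and have the means prescribed by $\bar q$. This includes the deterministic choice $q^0=\bar q$. It also includes the arcsine sampling of [5], for which $\bar q$ is uniform play.

Define
$$\underline w=\lim_{\lambda\to1}\min_\sigma\pi_Y(\sigma,\bar q),\qquad \overline w=\lim_{\lambda\to1}\max_\sigma\pi_Y(\sigma,\bar q).$$
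We call $\underline w$ the *security level* of the baseline. It always satisfies $\underline w\le\mu_-$. For uniform play, $\underline w$ and $\overline w$ are the smallest and largest values of $|\mathcal B|^{-1}\sum_b u(x,b)$ over $x\in\mathcal A$.

**Theorem 1.** *Let $\bar q$ be a baseline with $\underline w<\overline w$.*

*(a) Let $v=(v_X,v_Y)$ be feasible with $v_Y\ge\underline w$, and let $\delta\in(0,1)$. There are constants $n_0$, $c_0$ and $\lambda_0<1$ such that, for each $\lambda\in[\lambda_0,1)$, player $X$ has a strategy $\sigma$ with the following property. For every $n\ge n_0$, every $\eta$ as in (1), and every distribution of $q^0$ centered at $\bar q$, with probability at least $1-\delta$,*
$$\max_{i\in\{X,Y\}}\left|\pi_i(\sigma,q^k)-v_i\right|\le\delta\qquad\text{for all }k\ge\frac{c_0}{\eta\kappa^2}. \tag{2}$$

*(b) There are constants $c_1$ and $\rho_0<1$, depending only on the game and $\bar q$, such that for all $\sigma$, $\lambda$, $n\ge m$ and $k$, and every $q^0$ centered at $\bar q$,*
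$$\mathbb E\,\pi_Y(\sigma,q^k)\ge\underline w-c_1\left(\kappa+\kappa^{-4}\rho_0^{\,n}\right).$$
*The term containing $\rho_0^{\,n}$ can be omitted if $q^0=\bar q$.*

Thus the outcomes enforceable in the sense of (a) are exactly the feasible ones with $v_Y\ge\underline w$. The proof is in Appendix B.

In a prisoner's dilemma with a uniform baseline, $\underline w=(S+P)/2<P$. For $(R,S,T,P)=(3,0,5,1)$, no strategy earns more than $13/3$ against a best-responding co-player. Against a selfish optimizer, a fixed strategy earns arbitrarily close to $14/3$ and leaves $Y$ with about $1/2$, half the payoff of mutual defection. In a zero-sum game, Theorem 1 says that $X$ can win asymptotically as much from the trained learner as it could from the untrained baseline.

The strategy has two parts. First, $X$ follows a periodic sequence of action pairs whose average payoff is close to $v$. Second, if $Y$ first departs from this sequence in round $\tau$, then $X$ tries to make $Y$'s *total* payoff equal to a prescribed increasing function of $\tau$. To do so, $X$ keeps a balance of how much $Y$ has been overpaid. It plays harshly when the balance is positive and generously otherwise.

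This bookkeeping is related to approachability [15], to the construction in [16], and to the two-point strategies of [8]. The difference is that we use it at payoff levels where equalizers do not exist. It fails against a best response, but it succeeds with exponentially small error against all strategies resembling the baseline. We call it a *local equalizer*. It leaves $Y$ almost no gradient toward better behavior after a departure, so $Y$ learns only to postpone departing. Once $Y$ stops departing, it no longer visits the states where it could have learned anything else.

### 3.2 When $Y$'s initial strategy is arbitrary

The robustness sought in [4, 5] concerns all initial strategies.

**Theorem 2.**

*(a) Suppose $\mu_-<\mu_+$. Let $v$ be feasible with $v_Y\ge\mu_-$, and let $\delta\in(0,1)$. There are $n_0$, $c_0$ and $\lambda_0<1$ such that, for each $\lambda\in[\lambda_0,1)$, player $X$ has a strategy with the following properties for all $n\ge n_0$. Every local maximum of its landscape is global and gives payoffs within $\delta$ of $v$, and (2) holds for every initial strategy. No outcome with $v_Y<\mu_-$ can be enforced from every initial strategy.*

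*(b) Suppose $\mu_+<\mu_-$. Let $w\in(\mu_+,\mu_-)$ and $\delta>0$. For all $\lambda$ close enough to $1$ and all $n$ large enough (depending on $\lambda$), the landscape of every strategy of $X$ has a local maximum with $|\pi_Y-w|\le\delta$.*

The proof is in Appendix C. Part (a) covers every prisoner's dilemma, with no condition on $S+T$. The failures found in [5] can therefore be removed by changing $X$'s strategy. In the games of part (b), no choice of strategy removes the traps, although Theorem 1 shows that typical learners can still be directed.

The dividing line is whether $X$ can protect $Y$ from $Y$'s own future mistakes. If it cannot, then a learner that happens to follow its own deviations with self-harm will find every deviation unprofitable. The protection used in (a) is in the spirit of obvious dominance [17].

### 3.3 When $Y$ is a memory-one player with a trembling hand

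Consider a prisoner's dilemma in which $Y$ has memory one and error rate $\varepsilon\in(0,1/2)$. Its effective cooperation probabilities are
$$q=(q_0,q_{CC},q_{CD},q_{DC},q_{DD})\in[\varepsilon,1-\varepsilon]^5,$$
where $q_0$ applies in the first round and the first letter of each subscript is $Y$'s own previous action. Against an unconditional defector, $Y$ cooperates with long-run frequency
$$f(q)=\frac{q_{DD}}{1-q_{CD}+q_{DD}}.$$

**Theorem 3.** *Let $0<\varphi\le1-\varepsilon$ and $\varphi S+(1-\varphi)P<w<R$. For all $\lambda$ close enough to $1$, player $X$ has a strategy such that, throughout the set $Q=\{q:f(q)\ge\varphi\}$, all five partial derivatives of $\pi_Y$ are positive and $\pi_Y=w+O(\kappa)$. From any point of $Q$, and with any learning rate, PGA reaches $(1-\varepsilon,\dots,1-\varepsilon)$ in finitely many steps and stays there.*

This is the monotonicity property of Chen and Zinger, but now $w$ may be less than $P$. When $\varphi$ and $\varepsilon$ are small, $Q$ contains an arbitrarily large fraction of arcsine-sampled initial strategies, and $w<P$ is still allowed. Errors therefore do not make selfish optimization reliable against general fixed strategies. The proof is in Appendix C.

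### 3.4 Variations on the model and future directions

Our learner uses exact gradients and a separate row for each state. Parametrizations that share information between states, such as neural networks, are not covered by Theorem 1. Theorem 2 does not treat the case $\mu_-=\mu_+$, which includes pure coordination games.

For random initial strategies, Theorem 1(b) is informative once $n$ exceeds a constant multiple of $\log(1/\kappa)$. With shorter memories, $X$ has time to discover individual rows of $q^0$, and the floor may be lower still. Theorem 1(a) holds in both regimes.

## 4 Discussion

Local optima were introduced in [5] as an obstacle to payoff control. Our results show that they are also a source of it. If $X$ must succeed from every initial strategy, then it faces the classical minimax constraint, and in some games it cannot succeed at all. If $X$ knows roughly how the learner is initialized, then it can build a local optimum at any feasible outcome above the baseline's security level and lead the learner there.

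As in a self-confirming equilibrium [18], the learner's position is sustained by what happens off the path of play. Here, however, the learner has exact gradients and holds no false beliefs. A safe strategy is available, but reaching it requires crossing a region that $X$ has made flat.

For the design of learning rules, the implication is that local improvement provides no protection of its own against a strategic environment, even a stationary one. A learner that needs its minimax value must start from a safe strategy or be able to make comparisons with distant ones.

## Appendix A. Gradients and local equalizers

### A.1 Basic facts

Let $\xi_t$ be $X$'s mixed action in round $t$, and put
$$r_t=u(\xi_t,y_t),\qquad Z=\kappa\sum_{t\ge0}\lambda^tr_t .$$
Then $\pi_Y=\mathbb EZ$. Write $\mathbb E^{t,b}$ for expectation when $Y$'s action in round $t$ is replaced by $b$.

Suppose $W=\sum_jW_j$, where $W_j$ depends only on rounds $0,\dots,j$ and $|W_j|=O(\lambda^j)$. Each $\mathbb EW_j$ is a polynomial in $q$. By the product rule, the gradient $g^W$ of $\mathbb EW$ satisfies
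$$g^W_s(b)-g^W_s(b')=\sum_{t\ge0}\left(\mathbb E^{t,b}-\mathbb E^{t,b'}\right)\left[W\,\mathbf 1\{s(h_t)=s\}\right]. \tag{A.1}$$
Only these differences matter, because adding a constant to a row does not change its projection. In particular, PGA does not move the row of a state that is never visited.

Along a unit direction, the second derivative of $\mathbb Er_t$ is at most $t(t+1)|\mathcal B|$ in absolute value. Hence that of $\pi_Y$ is at most $2|\mathcal B|/\kappa^2$. The projection inequality then gives
$$\pi_Y(\sigma,q^{k+1})-\pi_Y(\sigma,q^k)\ge\left(\eta^{-1}-|\mathcal B|\kappa^{-2}\right)\|q^{k+1}-q^k\|_2^2\ge0 .$$

**Lemma 1.** *Let $z\in\Delta(\mathcal B)$, and suppose $g(b^*)\ge g(b)+a$ for all $b\ne b^*$, where $a\ge0$. Then $z'=\operatorname{proj}(z+\eta g)$ satisfies $z'(b^*)\ge\min\{1,z(b^*)+\eta a/2\}$.*

*Proof.* There is a number $\nu$ with $z'(b)=\max\{z(b)+\eta g(b)-\nu,0\}$ for all $b$. Put $\Delta=z'(b^*)-z(b^*)$. If $z'(b^*)<1$, then $l\ge1$ other actions have $z'(b)>0$, and each of them satisfies $z'(b)-z(b)\le\Delta-\eta a$. The remaining actions do not gain probability. Thus $-\Delta\le l(\Delta-\eta a)$, so $\Delta\ge\eta a/2$. ∎

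### A.2 The balance rule

Fix a level $w\in[0,1]$ and two strategies $\sigma_-,\sigma_+$ of $X$. Under the *balance rule*, $X$ plays $\sigma_-(h_t)$ if $d_t>0$ and $\sigma_+(h_t)$ otherwise, where
$$d_{t+1}=(d_t+r_t-w)/\lambda. \tag{A.2}$$
By (A.2), the *residual*
$$\Xi=\kappa\lambda^td_t+\kappa\sum_{i\ge t}\lambda^i(r_i-w) \tag{A.3}$$
does not depend on $t$. In particular, $|\Xi|\le\lambda^t(\kappa|d_t|+1)$ for every $t$ at which the balance is defined.

Throughout, we set
$$H=\lceil\kappa^{-2}\rceil,\qquad L=\lfloor\kappa^{-1/4}\rfloor,\qquad e_0=\exp(-\kappa^{-2/3}),\qquad e_1=\exp(-\kappa^{-1/2}).$$
Note that $\lambda^H\le\exp(-1/\kappa)$. Thresholds implicit in the phrase "for small $\kappa$" never depend on $n$, $\eta$ or $q$.

For $\gamma\in(0,1)$, call $q$ *$\gamma$-pliable* if the following holds after every history of length at most $5H$. The expected average payoff to $Y$ over the next $L$ rounds is at most $w-\gamma$ if $X$ uses $\sigma_-$, and at least $w+\gamma$ if $X$ uses $\sigma_+$.

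**Lemma 2.** *Let $q$ be $\gamma$-pliable. Suppose $X$ uses the balance rule from a history of length $t_0\le4H$, with $|d_{t_0}|\le4L$. For small $\kappa$, conditionally on this history,*
$$\mathbb E|\Xi|\le\lambda^{t_0}e_0 .$$
*The same bound holds if $Y$'s action is forced in one fixed round.*

*Proof.* We use an exponential drift argument in the style of [19]. Put
$$\Lambda=\frac{\gamma}{8\kappa},\qquad\theta=\frac{\gamma}{8L},\qquad t_i=t_0+iL,\qquad G=\lceil H/L\rceil .$$
Let $I$ be the first $i$ with $|d_{t_i}|>\Lambda$. We have
$$d_{t+1}-d_t=(\kappa d_t+r_t-w)/\lambda,$$
which is at most $2$ in absolute value whenever $|d_t|\le2\Lambda$. For small $\kappa$ we have $2L\le\Lambda$. Hence $\kappa|d_t|\le\gamma/4$ throughout every block $[t_i,t_{i+1}]$ with $i<I$.

Consider such a block with $i<G$ and no forced action, and let $\Delta=|d_{t_{i+1}}|-|d_{t_i}|$. Then $|\Delta|\le2L$.

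If $|d_{t_i}|>2L$, the balance keeps its sign during the block, so $X$ uses only one of $\sigma_\pm$. Pliability gives $\mathbb E[\Delta\mid h_{t_i}]\le-3\gamma L/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\left[e^{\theta\Delta}\mid h_{t_i}\right]\le1-\tfrac{3}{32}\gamma^2+\tfrac1{16}\gamma^2\le1 .$$
If instead $|d_{t_i}|\le2L$, then $\exp(\theta|d_{t_{i+1}}|)\le e^{4\theta L}\le2$.

The expectation of $\exp(\theta|d_{t_{i\wedge I}}|)$ therefore starts at no more than $2$ and increases by at most $2$ per block. A block containing the forced action multiplies it by at most $e^{2\theta L}\le2$. After $G$ blocks it is at most $8H$, so
$$\mathbb P(I\le G)\le8He^{-\theta\Lambda}\le8H\exp\left(-\gamma^2\kappa^{-3/4}/64\right).$$

Applying (A.3) at $t_0$ shows that $|\Xi|\le2\lambda^{t_0}$ always. On the event $I>G$, applying it at $t_G$ gives $|\Xi|\le2\lambda^{t_0+H}$. These bounds imply the claim for small $\kappa$. ∎

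## Appendix B. Proof of Theorem 1

### B.1 The strategy

Against $\bar q$, player $X$ faces a finite Markov decision process whose state is the last $m$ rounds. It is communicating because $\bar q$ is fully mixed. In such a process, the optimal long-run average is independent of the initial state, equals the limit of the discounted values, and satisfies the average-reward optimality equation [20, Chapters 8–9]. Thus there is a function $\beta_-$ of the last $m$ rounds such that, for $|h|\ge m$,
$$\underline w+\beta_-(h)=\min_x\sum_b\bar q(b\mid h)\left[u(x,b)+\beta_-(h\cdot(x,b))\right]. \tag{B.1}$$
A function $\beta_+$ satisfies the same equation with $\overline w$ and a maximum. Set $\beta_\pm=0$ on shorter histories.

Since $\underline w<\overline w$, we can choose a periodic *target sequence* $(x^*_t,y^*_t)$ whose average payoff pair $v^*$ is within $\delta/4$ of $v$ and satisfies $v^*_Y>\underline w$. Let $p$ be its minimal period. Choose $w$ with
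$$\underline w<w<\min\{\overline w,v_Y^*\},$$
and put $c=v^*_Y-w$.

Let $\sigma_-$ and $\sigma_+$ play the minimizing and maximizing actions in the optimality equations, mixed with a small amount of uniform noise. On histories shorter than $m$, let them play uniformly. Then all of their action probabilities are at most some $\rho<1$. Define
$$a_\pm(h)(b)=\sum_x\sigma_\pm(x\mid h)\left[u(x,b)+\beta_\pm(h\cdot(x,b))\right]-\beta_\pm(h),$$
and let $\Gamma$ bound the absolute values of these numbers. If the noise is small enough, there is $\gamma\in(0,1)$ such that
$$\langle\bar q(h),a_-(h)\rangle\le w-5\gamma,\qquad\langle\bar q(h),a_+(h)\rangle\ge w+5\gamma\qquad(|h|\ge m). \tag{B.2}$$
None of these choices depends on $\lambda$.

Let $V_t$ be $Y$'s normalized discounted payoff from the target sequence starting in round $t$. Summation by parts gives $|V_t-v^*_Y|\le p\kappa$, and the same bound holds for $X$'s payoff. Let $\tau$ be the first round with $y_t\ne y^*_t$.

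The strategy $\sigma$ is as follows. Player $X$ plays $x^*_t$ for $t\le\tau$. It then sets
$$d_\tau=(v^*_Y-V_\tau)/\kappa,$$
updates the balance by (A.2), and uses the balance rule from round $\tau+1$ onward. For $\lambda\ge1/2$, we have $|d_{\tau+1}|\le2p+2$.

Evaluating (A.3) at $t=\tau$ gives
$$Z=V_0-c\lambda^\tau+\Xi, \tag{B.3}$$
where $\lambda^\tau=\Xi=0$ if $\tau=\infty$.

Let $s_t$ be the state after $t$ rounds of the target sequence. We call these the *target states*. For $n\ge p$, the states $s_0,\dots,s_{n+p-1}$ are distinct, and $s_{t+p}=s_t$ for $t\ge n$. In particular, $s_t$ determines $y_t^*$. Put $\alpha_t=q_{s_t}(y^*_t)$. Since $\lambda^\tau=1-\kappa\sum_{t<\tau}\lambda^t$, equation (B.3) yields
$$\pi_Y=F+\mathbb E\,\Xi,\qquad F=V_0-c+c\kappa\sum_{t\ge0}\lambda^t\alpha_0\alpha_1\cdots\alpha_t . \tag{B.4}$$

### B.2 Typical initial strategies are pliable

**Lemma 3.** *For large $n$ and small $\kappa$, with probability at least $1-\delta$, every strategy that agrees with $q^0$ outside the target states is $2\gamma$-pliable.*

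*Proof.* Put
$$M=\min\{n,6H\},\qquad K=\left\lceil\frac{2\log M}{\log(1/\rho)}\right\rceil .$$
For large $n$ and small $\kappa$, we have $K\ge\max\{p,m\}$, $3K\le n$ and $2\Gamma K\rho^K\le\gamma$. Moreover, $K/L\to0$ as $\kappa\to0$, uniformly in $n$.

Call a history of length at least $2K$ *irregular* if the block of $X$'s last $2K$ actions has no period $\ell\le K$. For a given $\ell$, periodicity requires each of the last $K$ actions to match an earlier one. So after $2K$ or more rounds of $\sigma_-$ or $\sigma_+$, the history is irregular with probability at least $1-K\rho^K$, whatever $Y$ does.

Let $h$ be irregular, and consider its extensions $hz$ with $0\le|z|\le K$. Each state $s(hz)$ contains $z$ and the last $2K$ rounds of $h$. Extensions of the same length therefore have different states. If extensions of different lengths had the same state, the block of $2K$ rounds would occur in that state at two offsets differing by at most $K$, and so would have a period at most $K$. Hence all of these states are distinct. None is a target state, because target states have period $p\le K$.

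Define
$$\Phi_\pm(h)=\sum_{|z|=K}\mathbb P_\pm(z\mid h)\left\langle q^0_{s(hz)}-\bar q(hz),\,a_\pm(hz)\right\rangle,$$
where $\mathbb P_\pm$ is the law of play under $\sigma_\pm$ and $q^0$. The weights $\mathbb P_\pm(z\mid h)$ depend only on the rows at extensions shorter than $K$. Conditionally on those rows, the summands are independent and centered, and each lies in an interval of length $2\Gamma\,\mathbb P_\pm(z\mid h)$. The squared weights sum to at most $\rho^K\le M^{-2}$. By Hoeffding's inequality [21],
$$\mathbb P\left(|\Phi_\pm(h)|>\gamma\right)\le2\exp\left(-\gamma^2M^2/(2\Gamma^2)\right).$$
The quantity $\Phi_\pm(h)$ depends on $h$ only through $s(h)$, and histories of length at most $6H$ have at most $2|\mathcal A\times\mathcal B|^M$ states. For large $M$, a union bound shows that with probability at least $1-\delta$ we have $|\Phi_\pm(h)|\le\gamma$ for all irregular $h$ of length at most $6H$.

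Assume this event, and let $q$ agree with $q^0$ outside the target states. Let $X$ use $\sigma_-$ for $L$ rounds after a history of length at most $5H$. By telescoping, $Y$'s expected total payoff in these rounds differs by at most $2\|\beta_-\|_\infty$ from
$$\sum_t\mathbb E\left\langle q_{s(h_t)},a_-(h_t)\right\rangle .$$
For each term after the first $3K$, condition on the history $K$ rounds earlier. If that history is irregular, (B.2) and the bound on $\Phi_-$ give a conditional expectation of at most $w-4\gamma$. The term is therefore at most $w-4\gamma+2\Gamma K\rho^K\le w-3\gamma$. Hence the average payoff is at most $w-3\gamma+O(K/L)\le w-2\gamma$. The argument for $\sigma_+$ is symmetric. ∎

### B.3 The learning trajectory

Assume the conclusion of Lemma 3, and take $\kappa$ small. Set
$$N=\begin{cases}n+p&\text{if }n\le2H,\\ H&\text{if }n>2H,\end{cases}$$
so that $N\le3H$. For a strategy $q$, let $j$ be the first $t<N$ with $\alpha_t<1$, or $j=N$ if there is none. For a state $s$, let $i(s)$ be the smaller of $j$ and the first $t$ with $s_t=s$. Thus $i(s)=j$ for every non-target state.

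*Step 1: the residual has a small gradient.* We claim that if $q$ is $\gamma$-pliable, then
$$\left|g^\Xi_s(b)-g^\Xi_s(b')\right|\le\lambda^{i(s)}e_1\qquad\text{for all }s,b,b'. \tag{B.5}$$
Split the sum in (A.1) into three ranges.

- For $t<i(s)$, play is still on the target sequence and $s_t\ne s$, so the term vanishes.
- For $i(s)\le t<4H$, forcing an action in round $t$ leaves $\tau\ge\min\{t,j\}\ge i(s)$. If $\tau<4H$, apply Lemma 2 with $t_0=\tau+1$. If $\tau\ge4H$, then $|\Xi|\le2\lambda^{4H}\le\lambda^{3H}e_0$. Hence $\mathbb E^{t,b}|\Xi|\le\lambda^{i(s)}e_0$ for every $b$.
- For $t\ge4H$, equation (B.3) shows that, given $h_t$, the residual lies in an interval of length $2\lambda^t$. The term is therefore at most $2\lambda^t$.

The total is at most $\lambda^{i(s)}(8He_0+2\lambda^H/\kappa)\le\lambda^{i(s)}e_1$, which proves (B.5).

*Step 2: the target is learned one round at a time.* The function $F$ does not depend on non-target rows, and it has nonnegative coefficients in the $\alpha_t$. If $t\le j$ and $t<N$, then $\alpha_0=\dots=\alpha_{t-1}=1$, so the derivative of $F$ with respect to $q_{s_t}(y_t^*)$ is at least $c\kappa\lambda^t$. Also $i(s_t)=t$, and $e_1\le c\kappa/2$. Therefore, at every $\gamma$-pliable $q$,
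$$g^Z_{s_t}(y^*_t)-g^Z_{s_t}(b)\ge c\kappa\lambda^t/2\qquad(b\ne y_t^*,\ t\le j,\ t<N). \tag{B.6}$$

Suppose that the iterates so far are $\gamma$-pliable. By Lemma 1, each $\alpha_t$ with $t<j$ stays equal to $1$. If $j<N$, then $\alpha_j$ either reaches $1$ or rises by at least $\eta c\kappa\lambda^j/4$. Thus $j$ never decreases, and it keeps any given value $j<N$ for at most
$$\frac5{\eta c\kappa\lambda^j} \tag{B.7}$$
steps.

During each of these steps, (B.5) and the nonexpansiveness of projection show that a non-target row moves by at most $|\mathcal B|\eta\lambda^je_1$ in $\ell^1$. The factors $\eta\lambda^j$ cancel against (B.7). The total displacement of a non-target row, up to the first time that $j=N$, is therefore at most
$$\omega=\frac{15|\mathcal B|He_1}{c\kappa}.$$
Changing every row by at most $\omega$ changes an expected $L$-round average by at most $L\omega$, which is less than $\gamma$ for small $\kappa$. By Lemma 3 and induction, all iterates up to and including the first one with $j=N$ are indeed $\gamma$-pliable. Call that iterate $q^{k_0}$.

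*Step 3: the learner stays.* If $n\le2H$, then $q^{k_0}$ follows the target forever. Its non-target rows are never visited, and its target rows are held in place by (B.6). It is a fixed point of PGA.

If $n>2H$, we show by induction that $\alpha_0=\dots=\alpha_{H-1}=1$ at all later steps. Suppose this holds from step $k_0$ through step $k$. For $t<H$, the state $s_t$ occurs only in round $t$. At $q^k$, the left side of (B.6) therefore equals
$$\pi_Y(\sigma,q^k)-\mathbb E^{t,b}Z .$$
The first term has not decreased since step $k_0$. Rows at histories shorter than $n$ that contain a departure in round $t$ have not been visited since step $k_0$, so they have not moved. The second term has thus changed by at most $\lambda^n$. The difference is still at least $c\kappa\lambda^t/2-\lambda^n$, which is positive because $n-t>H$. Lemma 1 completes the induction.

*Conclusion of (a).* Let $J$ be the least integer with $\lambda^J\le\delta/4$. For small $\kappa$, we have $J\le H$. Summing (B.7) over $j<\min\{J,N\}$ shows that, for all
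$$k\ge\frac{20}{c\delta\eta\kappa^2},$$
the first $J$ rounds follow the target with certainty. Both payoffs are then within $\lambda^J+p\kappa+\delta/4\le\delta$ of $v$. The strategy $\sigma$ does not depend on $n$, on $\eta$, or on the distribution of $q^0$ beyond its baseline. ∎

### B.4 The lower bound

Since PGA never lowers $Y$'s payoff, it suffices to consider $k=0$. By (B.1), under any $\sigma$ and against $\bar q$,
$$\mathbb E\left[u(x_t,y_t)+\beta_-(h_{t+1})-\beta_-(h_t)\right]\ge\underline w\qquad(t\ge m).$$
Multiplying by $\kappa\lambda^t$ and summing gives $\pi_Y(\sigma,\bar q)\ge\underline w-O(\kappa)$, uniformly in $\sigma$. This settles the case $q^0=\bar q$.

For random $q^0$, consider a sequence of $H$ rounds in which no state is used twice. The rows involved are independent, so its probability under $q^0$, averaged over $q^0$, equals its probability under $\bar q$.

Let $\rho_0<1$ be the largest action probability of $\bar q$. Rounds $t<t'$ can have the same state only if $t\ge n$ and each of $Y$'s $n$ actions before round $t'$ matches its action $t'-t$ rounds earlier. Under $\bar q$, this has probability at most $\rho_0^{\,n}$. The two laws of the first $H$ rounds are therefore within $H^2\rho_0^{\,n}$ in total variation. Hence
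$$\mathbb E\,\pi_Y(\sigma,q^0)\ge\pi_Y(\sigma,\bar q)-H^2\rho_0^{\,n}-\lambda^H,$$
which proves (b). ∎

## Appendix C. Proofs of Theorems 2 and 3

We first record a deterministic counterpart of Lemma 2. Suppose that $r_t\le w-\gamma$ whenever $d_t>0$, and $r_t\ge w+\gamma$ whenever $d_t\le0$. If $0<d_t\le\gamma/\kappa$ and $\lambda\ge1/2$, then (A.2) gives $-2\le d_{t+1}\le d_t$. The case $d_t\le0$ is symmetric. Consequently,
$$\max\{|d_{t_0}|,2\}\le\gamma/\kappa\quad\Longrightarrow\quad|d_t|\le\max\{|d_{t_0}|,2\}\ \text{ for all }t\ge t_0,\ \text{ and }\ \Xi=0. \tag{C.1}$$

### C.1 Proof of Theorem 2(a)

Choose a target sequence as in B.1, now with $v_Y^*>\mu_-$, and choose $w$ with $\mu_-<w<\min\{\mu_+,v^*_Y\}$. Use the strategy of B.1, taking $\sigma_-$ and $\sigma_+$ to be constant mixed actions that attain $\mu_-$ and $\mu_+$.

For small $\kappa$, (C.1) applies with $\gamma=\min\{w-\mu_-,\mu_+-w\}$, regardless of $Y$'s actions. Thus $\pi_Y=F$ exactly, for every $n\ge p$ and every $q$.

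If some $\alpha_t<1$, raising the first such $\alpha_t$ strictly increases $F$. The local maxima are therefore exactly the strategies with all $\alpha_t=1$. These are global maxima, and they generate the target sequence. By Lemma 1, each $\alpha_t$ is nondecreasing under PGA. The step count (B.7) now holds from every initial strategy, and summing it gives (2) as before.

Finally, a learner that starts by playing a maximin mixed action in every state has payoff at least $\mu_-$, and PGA never lowers it. ∎

### C.2 Proof of Theorem 2(b)

Fix $\sigma$. Put $\gamma=\min\{w-\mu_+,\mu_--w\}$, and assume $\kappa<\gamma/4$. At every history $h$, player $Y$ has actions $b_-(h)$ and $b_+(h)$ with
$$u(\sigma(h),b_-(h))\le\mu_+,\qquad u(\sigma(h),b_+(h))\ge\mu_- .$$
Consider the *plan* in which $Y$ keeps the balance (A.2) with $d_0=0$, playing $b_-$ when $d_t>0$ and $b_+$ otherwise. By (C.1) and (A.3), the plan has payoff exactly $w$. Its normalized continuation payoff in round $t$ is $w-\kappa d_t$, which is within $2\kappa$ of $w$.

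Choose $J$ with $\lambda^J\le\delta$, and let $n>J$ satisfy $\lambda^{n-J}\le\gamma/4$. Let $\mathcal P$ be the set of histories shorter than $J$ in which $Y$ has followed the plan. Let $\mathcal Q$ be the compact set of memory-$n$ strategies that follow the plan on $\mathcal P$.

On $\mathcal Q$, the payoff does not depend on rows at histories shorter than $n$ in which $Y$ left the plan before round $J$. We can therefore choose a maximizer $\hat q$ of $\pi_Y$ on $\mathcal Q$ that plays $b_-$ at all of those histories. It satisfies $|\pi_Y(\sigma,\hat q)-w|\le\lambda^J\le\delta$.

At each history of length $J$ reached with positive probability, the continuation payoff of $\hat q$ is at least $\mu_--\lambda^{n-J}$. Otherwise, playing $b_+$ on its extensions shorter than $n$ would improve on $\hat q$ within $\mathcal Q$. This lower bound exceeds $w+2\kappa$, and hence exceeds the continuation payoff of the plan.

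It follows that, at each reached history in $\mathcal P$, following $\hat q$ yields at least $w-2\kappa$. Any other action there yields at most
$$\kappa+\mu_++\lambda^{n-J}<w-2\kappa .$$
By (A.1) and continuity, the plan's action has strictly the largest partial derivative in each of these rows, throughout a ball around $\hat q$. The other rows of $\mathcal P$ involve actions that $\sigma$ never takes there, so they do not affect the payoff.

For any $q$ in this ball, resetting the rows of $\mathcal P$ to the plan therefore does not lower the payoff, and it produces a point of $\mathcal Q$. Hence $\pi_Y(\sigma,q)\le\pi_Y(\sigma,\hat q)$, and $\hat q$ is a local maximum. ∎

### C.3 Proof of Theorem 3

Rescale the payoffs to $[0,1]$. Let $\sigma_-$ be unconditional defection and $\sigma_+$ unconditional cooperation.

Against $\sigma_+$, player $Y$ earns at least $R>w$ in every round. Against $\sigma_-$, its actions after the first round form a two-state Markov chain with transition probabilities in $[\varepsilon,1-\varepsilon]$ and stationary cooperation frequency $f(q)$. For $q\in Q$, its expected average over $L$ rounds is therefore at most
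$$\varphi S+(1-\varphi)P+O(1/(\varepsilon L)).$$
So there is $\gamma>0$ such that, for small $\kappa$, every $q\in Q$ is $\gamma$-pliable.

Let $X$ randomize uniformly in rounds $0$ and $1$. It then sets
$$d_0=-2\cdot\mathbf 1\{y_0=C\}-\mathbf 1\{y_1=C\},$$
computes $d_2$ from (A.2), and uses the balance rule from round $2$ onward. Evaluating (A.3) at $t=0$ gives $Z=w-\kappa d_0+\Xi$. Thus
$$\pi_Y=w+\kappa\left(2q_0+q_0\frac{q_{CC}+q_{CD}}2+(1-q_0)\frac{q_{DC}+q_{DD}}2\right)+\mathbb E\,\Xi .$$

Each partial derivative of the middle term is at least $\kappa\varepsilon/2$. Lemma 2 with $t_0=2$ gives $\mathbb E|\Xi|\le e_0$ on $Q$, even with one forced action. Splitting (A.1) at $t=4H$, as in Step 1 of B.3, bounds each partial derivative of $\mathbb E\,\Xi$ by $8He_0+2\lambda^{4H}/\kappa\le e_1$.

For small $\kappa$, all five partial derivatives of $\pi_Y$ are therefore at least $\kappa\varepsilon/4$ on $Q$, and $\pi_Y=w+O(\kappa)$ there. Since $f$ is nondecreasing in every coordinate, PGA remains in $Q$. Each coordinate rises by a fixed minimum amount per step until it reaches $1-\varepsilon$, where it stays. ∎

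## References

1. R. Axelrod. *The Evolution of Cooperation*. Basic Books, 1984.
2. D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54:533–554, 1986.
3. W. H. Press and F. J. Dyson. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *PNAS* 109:10409–10413, 2012.
4. J. Chen and A. Zinger. The robustness of zero-determinant strategies in iterated prisoner's dilemma games. *J. Theor. Biol.* 357:46–54, 2014.
5. A. Mirani and A. McAvoy. Payoff landscapes and the robustness of selfish optimization in iterated games. arXiv:2111.14246.
6. M. C. Boerlijst, M. A. Nowak, and K. Sigmund. Equal pay for all prisoners. *Amer. Math. Monthly* 104:303–307, 1997.
7. M. Ueda. Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games. *J. Phys. Soc. Jpn.* 91:084801, 2022.
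8. N. Dimou and A. McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828.
9. D. Miyagawa, A. Mamiya, and G. Ichinose. Adapting paths against zero-determinant strategies in repeated prisoner's dilemma games. arXiv:2111.00479.
10. A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *J. Mach. Learn. Res.* 22(98), 2021.
11. J. Balaguer, R. Köster, C. Summerfield, and A. Tacchetti. The Good Shepherd: an oracle agent for mechanism design. arXiv:2202.10135.
12. C. Lu, T. Willi, C. Schroeder de Witt, and J. Foerster. Model-free opponent shaping. arXiv:2205.01447.
13. Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. arXiv:1909.13861.
14. G. Ashkenazi-Golan, E. Plumb, D. Mergoni Cecchelli, and C. Possnig. The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725.
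15. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6:1–8, 1956.
16. D. Fudenberg and E. Maskin. On the dispensability of public randomization in discounted repeated games. *J. Econ. Theory* 53:428–438, 1991.
17. S. Li. Obviously strategy-proof mechanisms. *Amer. Econ. Rev.* 107:3257–3287, 2017.
18. D. Fudenberg and D. K. Levine. Self-confirming equilibrium. *Econometrica* 61:523–545, 1993.
19. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14:502–525, 1982.
20. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
21. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.
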